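# Lifts of the copositive and completely positive cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set has a lift over a cone if it is a linear image of an affine section of that cone. For $n\ge5$ we determine when the copositive or the completely positive cone of order $n$ has a lift over a finite product of copositive, completely positive and positive semidefinite cones. This happens exactly when some factor is of the same type and has order at least $n$. More strongly, cones of the opposite type and of any order do not suffice, even together with arbitrary closed convex semialgebraic cones of dimension less than $\frac12n(n+1)$. We then study what lies between semidefinite and completely positive programming. We give a cone which has both a copositive and a completely positive lift but no semidefinite lift. We also construct a continuum of cones with completely positive lifts, none of which has a lift over finitely many of the others together with positive semidefinite cones.

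*Keywords:* Cones of matrices; Cone lifts; Extreme rays; Horn matrix

## 1. Introduction

The copositive cone $\mathcal C^n$ and its dual, the completely positive cone $\mathcal C^{*n}$, owe their place in optimisation to the problems which they can express. For example, under mild assumptions a quadratic problem with linear and binary constraints is a linear problem over $\mathcal C^*$ [5]. The natural way to compare the expressive power of two cones is to ask whether one has a *lift* over the other, that is, whether it is a linear image of an affine section of the other [12].

For $n\le4$ both cones have semidefinite lifts. Scheiderer [16] found the first convex semialgebraic sets without such a lift, and Bodirsky, Kummer and Thom [4] showed that $\mathcal C^n$ has none for $n\ge5$. Their obstruction comes from the diagonal scalings of the Horn matrix. These generate a linear image of $\mathcal C^{*5}$, so they cannot rule out a completely positive lift.

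Our starting point is Dickinson's observation [8, Lemma 5.3] that the maximal face of $\mathcal C$ given by a strictly positive vector is isomorphic to a positive semidefinite cone. Near each zero of a copositive matrix, a completely positive lift therefore behaves like a semidefinite one. We study how these local pieces fit together around a cycle of zeros.

In Section 2 we recall how a lift gives a factorisation. In Section 3 we take limits of factorisations under diagonal scaling, an idea which for semidefinite lifts is due to [4]. Section 4 compares the Horn matrix with nearby extreme matrices. We then prove three results.

* In Section 5 we show that, for $n\ge5$, the cone $\mathcal C^n$ has no lift over completely positive cones together with closed convex semialgebraic cones of smaller dimension. The same holds with the two types exchanged, and with the orthant replaced by any proper polyhedral cone in $\mathbb R^n$. This gives the classification stated in the abstract. For comparison, $\mathcal S^n_+$ has no lift over smaller positive semidefinite cones [2].
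* In Section 6 we show that a cone can have both kinds of lift without having a semidefinite lift.
* In Section 7 we construct a continuum of mutually independent cones between semidefinite and completely positive programming.

Our notation is as follows:

* $\mathcal S^n$, $\mathcal S^n_+$ and $\mathcal N^n$ are the symmetric, the positive semidefinite and the nonnegative symmetric matrices.
* $A[x]:=x^{\mathsf T}Ax$, $\langle A,B\rangle:=\operatorname{trace}(AB)$, and $\circ$ is the entrywise product.
* For a proper cone $P\subseteq\mathbb R^n$, $\mathcal C(P):=\{A\in\mathcal S^n\mid A[x]\ge0\text{ for all }x\in P\}$. Its dual is $\mathcal C^*(P)=\operatorname{cone}\{xx^{\mathsf T}\mid x\in P\}$. Taking $P=\mathbb R^n_+$ gives $\mathcal C^n$ and $\mathcal C^{*n}$.
* A *zero* of $A$ is a vector $z\in\mathbb R^n_+\setminus\{0\}$ with $A[z]=0$.
* $\Delta:=\operatorname{conv}\{e_1,\dots,e_n\}$, where the $e_i$ are the unit vectors.
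* A *signomial* is a finite real combination of functions $c^a:=\prod_ic_i^{a_i}$ on $\mathbb R^n_{++}$, with *exponents* $a\in\mathbb Q^n$.

We will need the following known facts.

**Theorem 1.1.**

(i) *A copositive matrix with a strictly positive zero is positive semidefinite.*

(ii) *For $n\le4$ we have $\mathcal C^n=\mathcal S^n_++\mathcal N^n$.*

(iii) *Let $n\ge5$ and $A\in\mathcal S^n$. Suppose that, for every set $I$ of $n-2$ cyclically consecutive indices, the principal submatrix on $I$ is positive semidefinite and $A$ has a zero $z$ with support $I$ and $Az\ge0$. Then $A$ is copositive.*

(iv) *A matrix giving an extreme ray of $\mathcal S^5_+\cap\mathcal N^5$ either has rank one, or the graph of its nonzero off-diagonal entries is a 5-cycle.*

**Proof.** Parts (i) and (ii) are from [7], part (iii) is contained in [15, Theorem 2.9], and for part (iv) see [3, Chapter 3] or [6]. □

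## 2. Lifts of general cones

**Definition 2.1.** A set $\mathcal L$ has a *lift over* the closed convex cones $\mathcal K_1,\dots,\mathcal K_m$ if
$$\mathcal L=\pi\big((\mathcal K_1\times\dots\times\mathcal K_m)\cap L\big)$$
for an affine subspace $L$ and a linear map $\pi$. The lift is called copositive, completely positive or semidefinite if all the factors are of that type.

**Remark 2.2.** Lifts can be composed. With $J=(I\;\,-I)\in\mathbb R^{k\times2k}$ we have
$$\mathcal S^k_+=J\,\mathcal C^{*2k}J^{\mathsf T}=\{Q\in\mathcal S^k\mid J^{\mathsf T}QJ\in\mathcal C^{2k}\}.$$
A positive semidefinite factor can therefore be replaced by a factor of either of the other two types.

The next theorem is a form of the factorisation theorem of Gouveia, Parrilo and Thomas [12]. It needs no regularity assumption on the lift.

**Theorem 2.3.** *Suppose that a closed convex cone $\mathcal L$ has a lift over closed convex semialgebraic cones $\mathcal K_1,\dots,\mathcal K_m$. Then there are faces $\mathcal F_l$ of $\mathcal K_l$ and semialgebraic maps $\varphi_l:\mathcal L\to\mathcal F_l$ and $\chi_l:\mathcal L^*\to\mathcal F_l^*$ such that*
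$$\langle A,X\rangle=\sum_l\langle\varphi_l(A),\chi_l(X)\rangle\qquad\text{for all }A\in\mathcal L,\ X\in\mathcal L^*.$$
*As a linear functional on $\operatorname{span}\mathcal F_l$, each element of $\mathcal F_l^*$ is a limit of elements of $\mathcal K_l^*$.*

**Proof.** Let $\mathcal F$ be the smallest face of the product which contains its intersection with $L$. Then $\mathcal F$ is a product of faces $\mathcal F_l$, and $L$ meets the relative interior of $\mathcal F$. Let $\varphi(A)\in\mathcal F\cap L$ be a preimage of $A$.

For $X\in\mathcal L^*$ the minimum of $\langle\pi(Y),X\rangle$ over $Y\in\mathcal F\cap L$ is zero. Conic duality in $\operatorname{span}\mathcal F$ gives $\chi(X)\in\mathcal F^*$ with $\langle Y,\chi(X)\rangle=\langle\pi(Y),X\rangle$ for all $Y\in L\cap\operatorname{span}\mathcal F$.

As $\mathcal F_l=\mathcal K_l\cap\operatorname{span}\mathcal F_l$ is semialgebraic, these choices can be made semialgebraically [10, Chapter 6]. The same equality gives $\mathcal F_l^*=\operatorname{cl}(\mathcal K_l^*+\mathcal F_l^\perp)$. □

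## 3. Limits under diagonal scaling

We fix real numbers $w_1>\dots>w_n>0$ which are linearly independent over $\mathbb Q$, and write $t^w:=(t^{w_1},\dots,t^{w_n})$.

**Definition 3.1.** A property of $(\varepsilon,d)$ holds *eventually* if there is an $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$ and each $c\in\mathbb R^n_{++}$, it holds at $(\varepsilon,t^w\circ c)$ for all sufficiently small $t>0$.

**Lemma 3.2.** *Let $u(\varepsilon,d)\in\mathbb R^N$ be semialgebraic, defined for small $\varepsilon>0$ and $d\in\mathbb R^n_{++}$. Then there is a set $\mathcal A\subset\mathbb Q^n$ with $|\mathcal A|\le N$ such that eventually*
$$u(\varepsilon,d)=\sum_{a\in\mathcal A}\psi_a(\varepsilon,d)\,r_a(\varepsilon),$$
*where $r_a(\varepsilon)\in\mathbb R^N$ and the following hold for all small $\varepsilon$.*

(i) *For each $c$ we have $\psi_a(\varepsilon,t^w\circ c)=t^{w\cdot a}c^a(1+o(1))$ as $t\to0$.*

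(ii) *For each $k$, either $(r_a)_k=0$ for all $a$, or there is a* leading exponent *$a^k\in\mathcal A$, independent of $\varepsilon$, with $(r_{a^k})_k\ne0$ and $(r_a)_k=0$ whenever $w\cdot a<w\cdot a^k$. If $u\ge0$ then $(r_{a^k})_k>0$.*

**Proof.** A nonzero polynomial in $(\varepsilon,d)$ eventually has a constant nonzero sign, determined by the coefficient of its monomial $d^a$ with least $w\cdot a$. So every semialgebraic condition is eventually true or eventually false. Semialgebraic functions modulo eventual equality thus form an ordered field $R$.

The functions of $\varepsilon$ alone form a real closed subfield $E$, and $R$ is algebraic over $E(d)$. Consider the valuation of $R$ whose valuation ring is the convex hull of $E$. On $E(d)$ it has residue field $E$ and value group $\mathbb Z^n$, ordered by $w$. On $R$ its value group is therefore $\mathbb Q^n$. Its residue field is an ordered algebraic extension of $E$, and so equals $E$. Hence every nonzero element of $R$ has the form $\gamma(\varepsilon)d^a(1+\rho)$, where $\gamma\in E\setminus\{0\}$ and $|\rho|\le d^b$ for some $b$ with $w\cdot b>0$.

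Elements with distinct values are linearly independent over $E$. So the set $\mathcal A$ of values taken on the $E$-span of $u_1,\dots,u_N$ has at most $N$ elements. For each $a\in\mathcal A$ choose $\psi_a$ in this span with value $a$ and $\gamma=1$. Cancelling leading terms one at a time shows that the $\psi_a$ form a basis. Expanding the $u_k$ in this basis gives the result. □

From now on $\mathcal E$ is a sequence of sufficiently small values of $\varepsilon$ decreasing to zero. The parameter $t$ also runs through a sequence tending to zero. We pass to subsequences of it freely, using a diagonal argument for the countably many $\varepsilon\in\mathcal E$.

**Remark 3.3.** We will use two elementary facts.

(i) If a finite sum $\sum_ab_a(t)c^a(1+o(1))$ is bounded for each $c$, then each $b_a(t)$ is bounded. This follows by evaluating at points $c$ for which the matrix $(c^a)$ is nonsingular.

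(ii) A signomial with $|f(c)|\le C\|c\|^k$ for all $c$ has all its exponents in $k\Delta$. Otherwise some $\eta\in\mathbb R^n$ is maximised at a single exponent $a$, with $\eta\cdot a>k\max_i\eta_i$. The bound then fails along $c=s^\eta$ as $s\to\infty$.

**Lemma 3.4.** *Let $u$ and $\mathcal A$ be as in Lemma 3.2, and let $q(t)\in\mathbb R^N$. Suppose that $\langle u(\varepsilon,t^w\circ c),q(t)\rangle$ is bounded for each $\varepsilon\in\mathcal E$ and each $c$. Then along a subsequence it converges to a signomial in $c$ with exponents in $\mathcal A$.*

**Proof.** Apply Remark 3.3(i) to $b_a(t)=t^{w\cdot a}\langle r_a(\varepsilon),q(t)\rangle$. □

For a copositive form evaluated at a nonnegative vector, more structure survives in the limit. For a symmetric bilinear form $\beta$ we write $\beta[v]:=\beta(v,v)$.

**Theorem 3.5.** *Let $u\ge0$ and $\mathcal A$ be as in Lemma 3.2, and let $B(t)\in\mathcal C^N$. Suppose that $B(t)[u(\varepsilon,t^w\circ c)]$ is bounded for each $\varepsilon\in\mathcal E$ and each $c$. Put $v_{a,\varepsilon}(t):=t^{w\cdot a}r_a(\varepsilon)$, and let $W$ be the real vector space with a basis of symbols $v_{a,\varepsilon}$, where $a\in\mathcal A$ and $\varepsilon\in\mathcal E$. Along a subsequence, the limits*
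$$\beta(v_{a,\varepsilon},v_{b,\varepsilon'}):=\lim v_{a,\varepsilon}(t)^{\mathsf T}B(t)\,v_{b,\varepsilon'}(t)$$
*exist and define a symmetric bilinear form on $W$ of rank at most $N$. We have*
$$\lim B(t)[u(\varepsilon,t^w\circ c)]=\beta[p_\varepsilon(c)],\qquad\text{where } p_\varepsilon(c):=\sum_{a\in\mathcal A}c^av_{a,\varepsilon}.$$
*Moreover, $\beta[\cdot]$ is nonnegative on a convex cone $\mathcal P\subseteq W$ such that:*

(i) *$v_{a,\varepsilon}\in\mathcal P$ for all $a,\varepsilon$;*

(ii) *for all $a,\varepsilon,\varepsilon'$ there is a $C>0$ with $Cv_{a,\varepsilon}-v_{a,\varepsilon'}\in\mathcal P$;*

(iii) *$-v_{a,\varepsilon}\in\mathcal P$ if $a$ is not a leading exponent.*

**Proof.** Let $u=u(\varepsilon,t^w\circ c)$ and $u'=u(\varepsilon',t^w\circ c')$. By Lemma 3.2 there is a $C>0$ with $u'\le Cu$ for all small $t$. The inequalities $B[u+u']\ge0$ and $B[Cu-u']\ge0$ bound $u^{\mathsf T}Bu'$ from both sides. Applying Remark 3.3(i) in the variables $(c,c')$ shows that the numbers defining $\beta$ are bounded, so we may assume that they converge. The rank bound and the formula for the limit follow.

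Let $\mathcal P$ consist of the finite sums $\sum\lambda_{a,\varepsilon}v_{a,\varepsilon}$ such that
$$\sum_\varepsilon\lambda_{a^k,\varepsilon}\,(r_{a^k}(\varepsilon))_k\ge0\quad\text{for every $k$ which has a leading exponent.}$$
Properties (i)–(iii) are clear. If all these inequalities are strict, then $\sum\lambda_{a,\varepsilon}v_{a,\varepsilon}(t)\ge0$ for small $t$, so $\beta[\cdot]$ is nonnegative at this element. For a general element of $\mathcal P$, we add a positive multiple of $\sum_av_{a,\varepsilon}$ for one $\varepsilon$, and let this multiple tend to zero. □

We set $v_{a,\varepsilon}:=0$ for $a\notin\mathcal A$. In the next two lemmas we assume in addition that
$$\beta[p_\varepsilon(c)]\le A_\varepsilon[c]\qquad\text{for all }\varepsilon\in\mathcal E,\ c\in\mathbb R^n_{++},\tag{1}$$
where each $A_\varepsilon\in\mathcal C^n$ has a zero whose first entry is positive.

**Lemma 3.6.** *Deleting from $p_\varepsilon$ all terms with $a\notin\Delta$ preserves (1). It does not change the coefficient of $c_1^2$ in $\beta[p_\varepsilon(c)]$, and this coefficient equals $\beta[v_{e_1,\varepsilon}]$.*

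**Proof.** If $\mathcal A\not\subseteq\Delta$, choose $\eta$ which is maximised over $\mathcal A$ at a single point $a$, with $\eta\cdot a>\max_i\eta_i$. Letting $c=s^\eta$ and $s\to\infty$ in (1) gives $\beta[v_{a,\varepsilon}]=0$. As $\beta[\cdot]\ge0$ on $\mathcal P$, this implies that $\beta(v_{a,\varepsilon},\cdot)\ge0$ on $\mathcal P$. Deleting this term therefore subtracts a signomial with nonnegative coefficients, and we may repeat the step.

The total amount subtracted is at most $A_\varepsilon[c]$. Its coefficient of $c_1^2$ must vanish, as we see by letting $c$ tend to the given zero. Finally, $a+b=2e_1$ with $a,b\in\Delta$ forces $a=b=e_1$. □

After this deletion, $p_\varepsilon$ and (1) extend continuously to $\mathbb R^n_+$. The next lemma is the form in which we use the positive semidefinite faces of the copositive cone.

**Lemma 3.7.** *Suppose that the terms with $a\notin\Delta$ have been deleted. Let $z$ be a zero of $A_\varepsilon$ with support $I$, and let*
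$$W_I:=\operatorname{span}\{v_{b,\varepsilon'}\mid b\in\Delta,\ \operatorname{supp}b\subseteq I,\ \varepsilon'\in\mathcal E\}.$$
*Then $\beta(p_\varepsilon(z),W_I)=0$, and $\beta$ is positive semidefinite on $W_I+\mathbb Rv_{a,\varepsilon}$ for every $a\in\Delta$ whose support meets $I$.*

**Proof.** Let $\zeta=p_\varepsilon(z)$. Then $\beta[\zeta]=0$, so $\beta(\zeta,\cdot)\ge0$ on $\mathcal P$. For $v\in W_I$, Theorem 3.5(i) and (ii) give $C\zeta\pm v\in\mathcal P$ for large $C$. Hence $\beta(\zeta,v)=0$ and $\beta[v]=\beta[C\zeta+v]\ge0$.

It remains to consider $a\in\mathcal A\cap\Delta$ for which $h:=\sum_{i\notin I}a_i$ lies in $(0,1)$. Let $z_s=z+s\sum_{i\notin I}e_i$. We have $p_\varepsilon(z_s)=\zeta+\nu_s$, where $\nu_s$ is a nonnegative combination of the $v_{b,\varepsilon}$. In it, $v_{a,\varepsilon}$ has coefficient $\kappa s^h$ for a constant $\kappa>0$. Therefore
$$0\le2\kappa s^h\beta(\zeta,v_{a,\varepsilon})\le2\beta(\zeta,\nu_s)+\beta[\nu_s]\le A_\varepsilon[z_s]=O(s).$$
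Letting $s\to0$ gives $\beta(\zeta,v_{a,\varepsilon})=0$. So for all $v\in W_I$ we have $\beta[v+v_{a,\varepsilon}]=\beta[C\zeta+v+v_{a,\varepsilon}]\ge0$. □

## 4. The Horn matrix and its neighbours

For $0\le\varepsilon\le\frac1{10}$ put $\gamma=1-\varepsilon$, and let $T_\varepsilon$ be the circulant matrix with first row
$$(1,\ -\gamma,\ 2\gamma^2-1,\ 2\gamma^2-1,\ -\gamma).$$
Then $H:=T_0$ is the Horn matrix [13], and the others are among the extreme matrices found by Hildebrand [14].

On three consecutive indices $T_\varepsilon$ is positive semidefinite, with kernel vector $(1,2\gamma,1)$. If we pad this vector with zeros and multiply by $T_\varepsilon$, the two remaining entries equal $(\gamma+1)(4\gamma^2-2\gamma-1)>0$. So $T_\varepsilon$ is copositive by Theorem 1.1(iii).

For $n\ge5$ we now duplicate the last row and column, as in [8, Theorem 4.6(vi)]. Divide the indices into five *groups*, labelled modulo 5, by setting $G_j=\{j\}$ for $j=1,\dots,4$ and $G_5=\{5,\dots,n\}$. We define
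$$y_j:=\sum_{i\in G_j}c_i,\qquad A_\varepsilon[c]:=T_\varepsilon[y],\qquad I_j:=G_{j-1}\cup G_j\cup G_{j+1},\qquad\sigma_j(c):=y_{j-1}-y_j+y_{j+1}.$$
If $c$ is supported in $I_j$, then $A_0[c]=\sigma_j(c)^2$. Let $z^j_\varepsilon$ be the zero of $A_\varepsilon$ with support $I_j$ which is constant on each group and has $(y_{j-1},y_j,y_{j+1})=(1,2\gamma,1)$.

The next lemma follows an argument which goes back to Hall and Newman [13]; see [4, Example 3.4].

**Lemma 4.1.**

(i) *A signomial in the variables $c_i$, $i\in I_j$, with $|f|\le C|\sigma_j|$ is a scalar multiple of $\sigma_j$.*

(ii) *A signomial with $0\le f(c)\le A_0[c]$ and a nonzero coefficient of $c_1^2$ has at least $\frac12n(n+1)$ terms.*

**Proof.** (i) By Remark 3.3(ii), a substitution $c_i=s_i^M$ turns $f$ into a form of degree $M$. It turns $\sigma_j$ into $\sum\pm s_i^M$, which has at least three variables and so is irreducible. This form changes sign on the positive orthant, so its positive zeros are Zariski dense in the hypersurface which it defines. It therefore divides $f$, and the degrees agree.

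(ii) The exponents of $f$ lie in $2\Delta$, so we may set the variables outside $I_j$ to zero. Applying the divisibility argument twice shows that the result is $\lambda_j\sigma_j^2$ for a scalar $\lambda_j$. Comparing the coefficients of the $c_i^2$ shows that the $\lambda_j$ are all equal, and they are nonzero by assumption. Any two indices lie in a common $I_j$, so every monomial $c_ic_k$ occurs in $f$. □

**Theorem 4.2.** *In the situation of Theorem 3.5, suppose that (1) holds for the matrices $A_\varepsilon$ defined above. Then the coefficient of $c_1^2$ in $\beta[p_\varepsilon(c)]$ tends to zero as $\varepsilon\to0$ in $\mathcal E$.*

**Proof.** By Lemma 3.6 we may assume that $\mathcal A\subseteq\Delta$, and we have to show that $\beta[v_{e_1,\varepsilon}]\to0$. We first show that, for each fixed $\varepsilon\in\mathcal E$,
$$\lim_{\varepsilon'\to0}\beta(v_{e_1,\varepsilon},v_{e_1,\varepsilon'})=0.\tag{2}$$

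Say that $a$ *meets* $I_j$ if its support does. In this case Lemma 3.7 and the Cauchy–Schwarz inequality give
$$\beta(v_{a,\varepsilon},p_{\varepsilon'}(c))^2\le\beta[v_{a,\varepsilon}]\,A_{\varepsilon'}[c]\qquad\text{for all $c\ge0$ supported in }I_j.$$
The signomials $\beta(v_{a,\varepsilon},p_{\varepsilon'}(c))$ in these variables have their exponents in a fixed finite set, so their coefficients are bounded. Every subsequence of $\mathcal E$ thus has a further subsequence along which they all converge as $\varepsilon'\to0$. By Lemma 4.1(i) the limits have the form $k_{a,j}\sigma_j$.

For $i\in G_j$, the coefficient of $c_i$ is $\beta(v_{a,\varepsilon},v_{e_i,\varepsilon'})$ on each of $I_{j-1}$, $I_j$ and $I_{j+1}$. Hence
$$k_{a,j+1}=-k_{a,j}\qquad\text{and}\qquad k_{a,j+1}=k_{a,j-1},\tag{3}$$
where each equation holds whenever both of its sides are defined.

Suppose that the support of $a$ is not contained in one group. Then $a$ meets at least four of the five sets, say $I_{j+1},\dots,I_{j+4}$. The first equation in (3) gives $k_{a,j+4}=-k_{a,j+1}$, and the second gives $k_{a,j+4}=k_{a,j+1}$. So all the $k_{a,j}$ vanish for such an $a$.

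The other exponents are supported in a single group, and we put
$$D_j:=\frac1{|G_j|}\sum_{\operatorname{supp}a\subseteq G_j}k_{a,j}.$$
Lemma 3.7 gives $\beta(p_\varepsilon(z^j_\varepsilon),p_{\varepsilon'}(c))=0$ for $c$ supported in $I_j$. Passing to the limit and using (3), we get
$$D_{j-1}+D_{j+1}=2\gamma D_j\qquad\text{for all }j.$$
The eigenvalues of the 5-cycle are $2$, $2\cos\frac{2\pi}5$ and $2\cos\frac{4\pi}5$, whereas $1.8\le2\gamma<2$. Therefore every $D_j$ is zero. As $G_1=\{1\}$, the limit in (2) along our subsequence is $-D_1=0$. This proves (2).

The form $\beta$ is positive semidefinite and of finite rank on $W_{I_1}$. Modulo its kernel, the vectors $v_{e_1,\varepsilon}$ thus span a finite dimensional Euclidean space, and finitely many of them form a basis. By (2), the inner product of $v_{e_1,\varepsilon'}$ with each basis vector tends to zero. Hence $\beta[v_{e_1,\varepsilon'}]\to0$. □

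## 5. Lifts of the copositive and completely positive cones

**Theorem 5.1.** *Let $n\ge5$ and let $P\subseteq\mathbb R^n$ be a proper polyhedral cone. Call a cone* small *if it is closed, convex, semialgebraic and of dimension less than $\frac12n(n+1)$.*

(i) *$\mathcal C(P)$ has no lift over finitely many completely positive cones, positive semidefinite cones and small cones.*

(ii) *$\mathcal C^*(P)$ has no lift over finitely many copositive cones, positive semidefinite cones and small cones.*

**Proof.** We first choose coordinates. Take faces $\{0\}=P_0\subset P_1\subset\dots\subset P_n=P$ with $\dim P_k=k$. Let $x_k$ be a linear functional which is nonnegative on $P$ and vanishes there exactly on $P_{k-1}$. Choose $g_k$ in the relative interior of $P_k$. The matrix $(x_j(g_k))$ is triangular with positive diagonal, so the $x_k$ are coordinates, and in them $P\subseteq\mathbb R^n_+$. Back substitution shows that $x:=t^{-w}$ is a positive combination of the $g_k$ for small $t$.

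Thus $A_\varepsilon\circ dd^{\mathsf T}\in\mathcal C(P)$ for all $d>0$, and $xx^{\mathsf T}\in\mathcal C^*(P)$ for small $t$. For $d=t^w\circ c$ their inner product is $A_\varepsilon[c]$.

Suppose that a lift exists. By Remark 2.2 we may assume that it has no positive semidefinite factors. With the maps from Theorem 2.3, put
$$\begin{aligned}Y_l(\varepsilon,d)&=\varphi_l(A_\varepsilon\circ dd^{\mathsf T}),&q_l(t)&=\chi_l(xx^{\mathsf T})&&\text{in case (i),}\\ Y_l(\varepsilon,d)&=\chi_l(A_\varepsilon\circ dd^{\mathsf T}),&q_l(t)&=\varphi_l(xx^{\mathsf T})&&\text{in case (ii).}\end{aligned}$$
In both cases we obtain a sum of nonnegative terms,
$$A_\varepsilon[c]=\sum_l\langle Y_l(\varepsilon,t^w\circ c),q_l(t)\rangle.\tag{4}$$
By Lemma 3.2, $Y_l(\varepsilon,t^w\circ c)$ and $q_l(t)$ grow at most polynomially in $1/t$.

Consider a factor which is not small. We use the last statement of Theorem 2.3, measuring errors on $\operatorname{span}\mathcal F_l$.

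* In case (i), $Y_l$ is completely positive, and we replace $q_l(t)$ by a copositive matrix with error at most $e^{-1/t}$.
* In case (ii), $q_l(t)$ is copositive, and we replace $Y_l$ by a semialgebraically chosen completely positive matrix with error at most $d_1^M$, for a large integer $M$.

In either case (4) changes by $o(1)$. By Carathéodory's theorem and semialgebraic choice, the term for this factor is now a finite sum of terms $B(t)[u(\varepsilon,t^w\circ c)]$ as in Theorem 3.5.

For a small factor we project $Y_l$ orthogonally onto $\operatorname{span}\mathcal F_l$, which does not change (4), and apply Lemma 3.4.

Letting $t\to0$, we have written $A_\varepsilon[c]$ as a sum of nonnegative signomials. The number of summands and their finite sets of possible exponents do not depend on $\varepsilon$. Their coefficients are therefore bounded, and we may let $\varepsilon\to0$ along a subsequence. By Theorem 4.2, the summands of the first kind contribute nothing to the coefficient of $c_1^2$ in the limit.

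In $A_0[c]$ this coefficient is 1. So some small factor gives a signomial $f$ with $0\le f(c)\le A_0[c]$ and a nonzero coefficient of $c_1^2$. It has at most $\dim\mathcal F_l<\frac12n(n+1)$ terms, which contradicts Lemma 4.1(ii). □

The bound on the dimension is sharp, as $\mathcal C(P)$ and $\mathcal C^*(P)$ have dimension $\frac12n(n+1)$. We can now give the classification.

**Theorem 5.2.** *Let $n\ge5$, and let $\mathcal K$ be a finite product of copositive, completely positive and positive semidefinite cones.*

(i) *$\mathcal C^n$ has a lift over $\mathcal K$ if and only if some factor is $\mathcal C^m$ with $m\ge n$.*

(ii) *$\mathcal C^{*n}$ has a lift over $\mathcal K$ if and only if some factor is $\mathcal C^{*m}$ with $m\ge n$.*

**Proof.** If there is such a factor, we project it onto a principal submatrix. If there is none, Theorem 5.1 applies. □

**Corollary 5.3.** *The cone of polynomials of degree at most two which are nonnegative on a full dimensional polytope in $\mathbb R^k$ has a completely positive lift if and only if $k\le3$.*

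**Proof.** This cone is $\mathcal C(P)$, where $P\subseteq\mathbb R^{k+1}$ is the cone over the polytope. For $k\le3$, a triangulation and Theorem 1.1(ii) give a semidefinite lift, as in [1]. For $k\ge4$ we apply Theorem 5.1. □

## 6. A cone with both kinds of lift

Theorem 5.2 might suggest that copositive and completely positive programming have only semidefinite programming in common. To see that this is false, we strengthen $\mathcal S^5_+\cap\mathcal N^5$ by all diagonal scalings of the Horn inequality. Such cuts were studied in [6, 9].

**Theorem 6.1.** *The cone*
$$\mathcal D:=\{X\in\mathcal S^5_+\cap\mathcal N^5\mid H\circ X\in\mathcal C^5\}$$
*satisfies*
$$\mathcal D=\mathcal C^{*5}+\{X\in\mathcal S^5_+\cap\mathcal N^5\mid H\circ X\in\mathcal S^5_++\mathcal N^5\}.\tag{5}$$
*It has a copositive lift and a completely positive lift, but no semidefinite lift.*

**Proof.** The right hand side of (5) is clearly contained in $\mathcal D$. For the converse, let $X$ give an extreme ray of $\mathcal D$. We may assume that $H\circ X\notin\mathcal S_+$. Let $U$ be an open convex neighbourhood of $X$ such that $H\circ Y\notin\mathcal S_+$ for all $Y\in U$.

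We claim that $\mathcal D$ and $\mathcal S_+\cap\mathcal N$ agree on $U$. Suppose instead that $Y\in U\cap\mathcal S_+\cap\mathcal N$ and $H\circ Y\notin\mathcal C$. For small $\eta>0$, both $X+\eta I$ and $Y+\eta I$ lie in $U$, the matrix $H\circ X+\eta I$ is strictly copositive, and $H\circ Y+\eta I$ is not copositive. So for some $Z$ on the segment from $X$ to $Y$, the matrix $H\circ(Z+\eta I)=H\circ Z+\eta I$ is copositive and has a zero $z$.

If $z$ had a zero entry, then $H\circ zz^{\mathsf T}\in\mathcal S_++\mathcal N$ by Theorem 1.1(ii). This would give $(H\circ Z)[z]=\langle H\circ zz^{\mathsf T},Z\rangle\ge0$, which is impossible as $\eta>0$. So $z>0$, and Theorem 1.1(i) contradicts the choice of $U$. This proves the claim.

Hence $X$ gives an extreme ray of $\mathcal S_+\cap\mathcal N$, and Theorem 1.1(iv) applies. If $X$ has rank one then $X\in\mathcal C^{*5}$. Otherwise the graph of $H\circ X$ is a 5-cycle. Its negative edges are those which it shares with the 5-cycle of negative entries of $H$, and two 5-cycles cannot share exactly four edges. So no positive edge joins two vertices in the same component of the graph of negative edges.

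The principal submatrix on each such component is therefore copositive with nonpositive off-diagonal entries, and hence positive semidefinite. All other entries are nonnegative, so $H\circ X\in\mathcal S_++\mathcal N$. This proves (5). The two lifts now come from the definition of $\mathcal D$, from (5) and from Remark 2.2.

The last statement follows by the argument of [4]. We have $xx^{\mathsf T}\in\mathcal D$ and $H\circ dd^{\mathsf T}\in\mathcal D^*$ for all $x,d>0$. As in the proof of Theorem 5.1(ii), a semidefinite lift would write $H[c]+o(1)$ as a finite sum of terms $Q(t)[u(t^w\circ c)]$, with $Q(t)\in\mathcal S_+$ and $u$ semialgebraic. We split $u$ into its positive and negative parts and apply Theorem 3.5 with $B=J^{\mathsf T}QJ$. The forms $\beta$ are then positive semidefinite, so $H[c]$ is a sum of squares of signomials $g$, whose exponents lie in $\Delta$ by Remark 3.3(ii).

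By Lemma 4.1(i), each $g$ restricts to some $k_j\sigma_j$ on $I_j$, and comparing coefficients gives $k_{j+1}=-k_j$. As 5 is odd, all the $k_j$ vanish. So $g(e_1)=0$ for every $g$, which contradicts $H[e_1]=1$. □

## 7. A continuum of independent cones

For $0<\theta<\pi/6$, let $M_\theta\in\mathcal S^6$ be the circulant matrix with first row
$$(1,\ -\cos\theta,\ \cos2\theta,\ -\cos3\theta,\ \cos2\theta,\ -\cos\theta).$$
These matrices belong to a class studied by Hildebrand [15], and they have no zero entries. We take indices modulo 6 and put $f_i:=e_{i-1}+2\cos\theta\,e_i+e_{i+1}$. A direct calculation gives
$$M_\theta f_i=\mu e_{i+3},\qquad\text{where }\mu=2\sin\theta\sin3\theta>0.\tag{6}$$
On four consecutive indices, $M_\theta$ is the Gram matrix of the vectors $(-1)^k(\cos k\theta,\sin k\theta)$, $k=0,\dots,3$. So Theorem 1.1(iii), with the zeros $f_i+f_{i+1}$, shows that $M_\theta$ is copositive. By (6) it is not positive semidefinite.

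We define
$$\mathcal K_\theta:=\mathcal S^6_++\mathcal N^6+M_\theta\circ\mathcal C^{*6}.$$
This is a sum of closed cones inside the pointed cone $\mathcal C^6$, so it is closed. It is semialgebraic, it has a completely positive lift, and
$$\mathcal K_\theta^*=\{X\in\mathcal S^6_+\cap\mathcal N^6\mid M_\theta\circ X\in\mathcal C^6\}.$$

**Lemma 7.1.** *A signomial in $c_1,\dots,c_4$ with exponents in $\Delta$ which vanishes on $\operatorname{cone}\{f_2,f_3\}$ is linear.*

**Proof.** With $\gamma=\cos\theta$, the value of $c^a$ at $sf_2+f_3$ is
$$s^{a_1}(2\gamma s+1)^{a_2}(s+2\gamma)^{a_3}.$$
The three branch points are distinct, and analytic continuation around the $k$th of them multiplies this function by $e^{2\pi\mathrm ia_k}$. By the linear independence of characters, the terms in each class of exponents modulo $\mathbb Z^4$ sum to zero separately. A point of $\Delta$ which is not a vertex is the only point of $\Delta$ in its class, so its coefficient vanishes. □

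**Lemma 7.2.** *Let $\rho,\theta\in(0,\pi/6)$ and $Y\in\mathcal S^6_+$. If $M_\rho\circ Y$ is obtained from $M_\theta$ by a simultaneous permutation of rows and columns, then $\rho=\theta$.*

**Proof.** Up to symmetry of the 6-cycle, a set of four indices which are not consecutive is $\{1,2,3,5\}$ or $\{1,2,4,5\}$. On the first, $M_\theta$ is not positive semidefinite, by (6) with $i=2$. The same is true on the second, as
$$M_\theta[e_1+e_2-e_4-e_5]=8\sin^2\theta\,(1-2\cos\theta)<0.$$
By the Schur product theorem, $M_\rho\circ Y$ is positive semidefinite on any four consecutive indices. The permutation is therefore a symmetry of the 6-cycle, and $M_\rho\circ Y=M_\theta$.

Write $Y$ as a sum of matrices $\xi\xi^{\mathsf T}$ with $\xi\ne0$. Then $0=M_\theta[f_i]=\sum M_\rho[\xi\circ f_i]$. On three consecutive indices $M_\rho$ is positive semidefinite, with kernel spanned by $(1,2\cos\rho,1)$. Hence $\xi_{i+1}\cos\rho=\xi_i\cos\theta$ for all $i$. Going once around the cycle gives $\cos\rho=\cos\theta$. □

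**Theorem 7.3.** *Let $\theta,\rho_1,\dots,\rho_m\in(0,\pi/6)$. Then $\mathcal K_\theta$ has a lift over $\mathcal K_{\rho_1},\dots,\mathcal K_{\rho_m}$ and finitely many positive semidefinite cones if and only if $\theta\in\{\rho_1,\dots,\rho_m\}$.*

**Proof.** Only the forward implication needs proof. We have $M_\theta\circ dd^{\mathsf T}\in\mathcal K_\theta$ and $xx^{\mathsf T}\in\mathcal K_\theta^*$ for all $x,d>0$. We proceed as in Theorem 5.1(i), without the parameter $\varepsilon$. We approximate each $q_l(t)$ by an element $X(t)$ of the dual of its factor. For a factor $\mathcal K_{\rho_l}$, we also split $Y_l$ semialgebraically according to the definition of this cone.

This writes $M_\theta[c]+o(1)$ as a finite sum of terms $B(t)[u(t^w\circ c)]$ as in Theorem 3.5, each of one of the following kinds:

(a) $B(t)$ is positive semidefinite. This includes the terms $X_{ik}N_{ik}=X_{ik}(\sqrt{N_{ik}})^2$ coming from $N\in\mathcal N^6$.

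(b) $u$ takes values in $\mathbb R^6_+$ and $B(t)=M_\rho\circ X(t)$, where $\rho$ is one of the $\rho_l$ and $X(t)\in\mathcal K_\rho^*$.

We fix a term whose limit has a positive coefficient of $c_1^2$, and apply Lemma 3.6 to it. Let $G$ be the matrix with entries $\beta(v_{e_i},v_{e_k})$, so that $G_{11}>0$.

Let $I$ be the support of $f_i+f_{i+1}$ and let $k\in I$. By Lemma 3.7, the signomial $\beta(v_{e_k},p(c))$ in the variables from $I$ vanishes on $\operatorname{cone}\{f_i,f_{i+1}\}$. By Lemma 7.1 it is linear, and so it equals $(Gc)_k$. It follows that $(Gf_i)_k=0$ whenever $k\ne i+3$.

Comparing this with (6) gives $G=DM_\theta$ for a diagonal matrix $D$. As $G$ is symmetric and $M_\theta$ has no zero entries, we get $G=\lambda M_\theta$ with $\lambda>0$. In particular $\beta$ is not positive semidefinite, so our term is of kind (b). The original set $\mathcal A$ has at most six elements and contains every $e_k$, so $\mathcal A=\{e_1,\dots,e_6\}$.

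For small $s>0$ we have $M_\theta[f_{k+3}-se_k]=s^2-2\mu s<0$, and so $-v_{e_k}\notin\mathcal P$. By Theorem 3.5(iii), every $e_k$ is a leading exponent. The leading exponents $a^1,\dots,a^6$ are therefore a permutation of $e_1,\dots,e_6$.

Let $V(t)$ be the matrix with columns $v_{a^1}(t),\dots,v_{a^6}(t)$, and let $\Lambda(t)$ be its diagonal part. Lemma 3.2(ii) gives $\Lambda^{-1}V\to I$. Hence
$$M_\rho\circ(\Lambda X\Lambda)=\Lambda B\Lambda$$
has the same limit as $V^{\mathsf T}BV$, which is a simultaneous permutation of $\lambda M_\theta$. As $M_\rho$ has no zero entries, $\lambda^{-1}\Lambda X\Lambda$ converges to some $Y\in\mathcal S^6_+$. Lemma 7.2 now gives $\rho=\theta$. □

For $\Theta\subseteq(0,\pi/6)$, consider the class of sets which have a lift over finitely many positive semidefinite cones and cones $\mathcal K_\theta$ with $\theta\in\Theta$. By Theorem 7.3, these classes are ordered by inclusion exactly as the sets $\Theta$ are. So the whole power set of an interval embeds between semidefinite and completely positive programming.

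We do not know whether the cones $\mathcal K_\theta$ also have copositive lifts. We also do not know whether the cone of all nonnegative polynomials with a prescribed finite set of monomials can have a completely positive lift without having a semidefinite one. Further background on obstructions to lifts can be found in [11].
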